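\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\Xa}{\bm{X}_a}
\newcommand{\Xb}{\bm{X}_b}
\newcommand{\ehg}{\widehat{\mathcal E}_{\gamma_n}}
\newcommand{\ehag}{\widehat{\mathcal E}_{a,\gamma_n}}

\begin{document}

\title{A Short Proof of Sure Screening for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the sure screening theorem of Luo, Song and Witten. The theorem says that, if no edge of a Gaussian graphical model has too small a covariance, then thresholding the sample covariance matrix retains every edge with very high probability. The proof applies Markov's inequality once, at a point fixed in advance, and evaluates two one-dimensional Gaussian integrals. It requires no concentration lemma, moment estimate or optimization, and its constants are explicit. The same calculation bounds the size of the estimated neighbourhoods, and a small adjustment gives the best possible constant in the exponent.
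\end{abstract}

\section{Introduction}

A graphical model records which pairs of variables remain dependent once all the others are known. For a Gaussian vector with non-singular covariance matrix $\bSigma$, these pairs are the non-zero off-diagonal positions of $\bSigma^{-1}$. They can be estimated by nodewise regression \citep{mb06} or by penalized likelihood \citep{fht08}, but both methods become expensive when the number of variables is very large.

Screening offers a cheap first step. \citet{fl08} showed that, in linear regression, one can discard predictors with small marginal correlations and still keep all the relevant ones with high probability. \citet{lsw14} carried this idea over to graphs. Their procedure, \emph{graphical sure screening} (GRASS), keeps the pairs whose sample covariance is large in absolute value. Their main theorem states that it is very unlikely to lose an edge, even when the dimension is exponential in a power of the sample size.

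They deduce the theorem from a two-sided concentration inequality for a sample covariance. That inequality is obtained from a polarization identity, a bound on all central moments of the $\chi^2_1$ distribution, and Bernstein's inequality. Other ways to obtain suitable tail bounds are known \citep{cll11,kn22,tbn25}.

In this paper, we prove the theorem without first deriving a general tail bound. Given one column of the data matrix, its inner product with another column is exactly normal. For an edge, the conditional mean of this inner product outweighs its conditional variance in the exponential Markov inequality, provided that the exponent is a small fixed multiple of the threshold. The whole estimate then fits in the single line (\ref{eq:main}). The use of an exponential in Markov's inequality is the method of \citet{c52}. The conditioning step appears in \citet{kn22}, whose argument is the closest to ours.

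Section~\ref{sec:grass} recalls the procedure, and Section~\ref{sec:theory} states the results. Section~\ref{sec:connect} compares the proof with earlier arguments. Section~\ref{sec:disc} discusses its scope.

\section{The Screening Procedure}\label{sec:grass}

Let $\bSigma=(\sigma_{ab})$ be a positive definite $p\times p$ matrix with $\sigma_{aa}=1$ for all $a$. The edge set and the neighbourhood of node $a$ are
$$\cE=\{(a,b): a<b,\ (\bSigma^{-1})_{ab}\neq0\},\qquad
\cE_a=\{b\neq a: (\bSigma^{-1})_{ab}\neq 0\}.$$
We observe an $n\times p$ matrix with independent $N_p(0,\bSigma)$ rows, and write $\bm X_1,\ldots,\bm X_p\in\mathbb R^n$ for its columns. Both $p$ and $\bSigma$ may depend on $n$. For a threshold $\gamma_n>0$, the GRASS estimates of \citet{lsw14} are
\begin{align}
\ehg&=\{(a,b): a<b,\ |\Xa^T\Xb|>n\gamma_n\},\\
\ehag&=\{b\neq a: |\Xa^T\Xb|>n\gamma_n\}.
\end{align}

\section{Theoretical Properties}\label{sec:theory}

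This section contains the statements, and the Appendix contains the proofs. The main theorem needs only a lower bound on the covariances along the edges.

\begin{assumption}\label{a1}
There are constants $C_1>0$ and $\kappa\in(0,1/2)$ such that $|\sigma_{ab}|\ge C_1n^{-\kappa}$ for every $(a,b)\in\cE$.
\end{assumption}

The following is Theorem~1 of \citet{lsw14}, with the same hypotheses, threshold and rate.

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{a1} holds and that $\log p=C_3n^\xi$, where $C_3>0$ and $0<\xi<1-2\kappa$. Take $\gamma_n=\frac23C_1n^{-\kappa}$. There are constants $C_4,C_5>0$, depending only on $C_1,C_3,\kappa,\xi$, such that for every $n$ and every node $a$,
$$P(\cE_a\subseteq\ehag)\ \ge\ P(\cE\subseteq\ehg)\ \ge\ 1-C_4\exp(-C_5n^{1-2\kappa}).$$
\end{theorem}

The remaining two results are complements, and the proof of Theorem~\ref{thm1} uses neither. A screen is useful only if it also discards most pairs, and this requires a condition on the spectrum.

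\begin{assumption}\label{a2}
There are constants $C_2>0$ and $\tau\ge0$ such that the largest eigenvalue of $\bSigma$ satisfies $\lambda_{\max}(\bSigma)\le C_2n^\tau$.
\end{assumption}

Under this condition we recover Theorem~2 of \citet{lsw14}, for all nodes at once.

\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, suppose also that Assumption~\ref{a2} holds. The constants $C_4,C_5$ can be chosen so that, in addition,
$$P\Big(\max_a|\ehag|\le 9C_1^{-2}C_2\,n^{2\kappa+\tau}\Big)\ge1-C_4\exp(-C_5n^{1-2\kappa}).$$
\end{theorem}

The proof of Theorem~\ref{thm1} uses round numbers and gives $C_5=C_1^2/162$. With less rounding, the same steps give the optimal exponent.

\begin{theorem}\label{thm3}
If $0<\gamma<\delta$ and $|\sigma_{ab}|\ge\delta$ for every $(a,b)\in\cE$, then
\begin{equation}\label{eq:sharp}
P(\cE\not\subseteq\widehat{\cE}_\gamma)\le|\cE|\exp\Big\{-\frac{n(\delta-\gamma)^2}{2(1+\delta^2)}\Big\}.
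\end{equation}
Theorem~\ref{thm1} holds, for a suitable $C_4$, with any $C_5\in(0,C_1^2/18)$. It fails with any $C_5>C_1^2/18$.
\end{theorem}

\section{Connection with Earlier Arguments}\label{sec:connect}

Every route to Theorem~\ref{thm1} that we know ends with a union bound. The routes differ in how they treat a single edge, and they fall into three groups.

The first group writes $4\Xa^T\Xb=\|\Xa+\Xb\|^2-\|\Xa-\Xb\|^2$ and controls the two squares separately \citep{bl08,rwry11,lsw14}. The chi-squared inequalities of \citet{lm00} can replace the moment estimates and Bernstein's inequality here. One still needs a lower tail for one square and an upper tail for the other, and each has its own Chernoff argument.

The second group centres the product of the two variables and expands its exponential. The remainder is then bounded through an exponential moment, uniformly over the pairs. This is done directly by \citet{cll11}, and through sub-exponential norms in \citet[Chapter~2]{v18}. These arguments have the advantage of covering non-Gaussian data.

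The third group starts from the exact moment generating function of a product of normal variables, which is classical \citep{craig36}. \citet[Lemma~1]{kn22} compute it by conditioning on one vector. They find its domain, minimize the Chernoff bound, and estimate the resulting exponent, using a separate lemma for each of the last two steps. \citet[Proposition~A.12 and Lemma~A.13]{tbn25} use the same two Gaussian integrals as we do. They then centre the transform and bound it in Bernstein form, with the variance factor that also appears in (\ref{eq:sharp}). \citet{k15} gives related bounds for randomly projected inner products.

Our proof is a shortcut through the third group, and we claim no novelty for its ingredients. The saving comes from fixing the exponent and using Assumption~\ref{a1} \emph{before} integrating out $\Xa$. This removes the unknown correlation at once and leaves an integrand that is at most one. As a result, there is no domain of finiteness to determine, no centred transform to estimate, no minimization, and no uniformity in the correlation to check. Only one tail is considered, and the only inequality from calculus is $1+x\le e^x$.

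\section{Discussion}\label{sec:disc}

Sure screening asks only that the sample covariance of an edge should not fall too far toward zero. For Gaussian data, this one-sided question can be answered directly, and Theorem~\ref{thm3} shows that the direct method loses nothing in the exponent. The argument does rely on the conditional normality of one column given another.

\citet[Theorem~3]{lsw14} also study a smaller threshold, intended to calibrate the expected false positive rate. Sure screening at that threshold follows from Theorem~\ref{thm1}. We do not reprove the calibration, which is a separate claim. The remark that ends the Appendix shows that, if it is read as a bound on the expected number of false positives, it needs a further restriction on $\xi$.

\appendix
\section{Appendix}

We use two Gaussian integrals. If $W\sim N(\mu,\omega^2)$ and $Z\sim N(0,1)$, then
\begin{equation}\label{eq:gauss}
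\E e^{sW}=e^{s\mu+s^2\omega^2/2}\quad(s\in\mathbb R),\qquad
\E e^{-uZ^2/2}=(1+u)^{-1/2}\quad(u>-1).
\end{equation}
The first follows by completing the square, and the second by rescaling the variable.

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm1}}

\begin{proof}
Put $t=C_1n^{-\kappa}/9$, so that $\gamma_n=6t$. Fix an edge $(a,b)$ and let $\rho=\sigma_{ab}$. Changing the sign of $\Xb$ does not change $|\Xa^T\Xb|$, so we may assume that $9t\le\rho\le1$.

Given $\Xa$, the vector $\Xb$ is $N_n(\rho\Xa,(1-\rho^2)\bm I)$. Hence $\Xa^T\Xb$ is conditionally normal, with mean at least $9t\|\Xa\|^2$ and variance at most $\|\Xa\|^2$. By Markov's inequality and (\ref{eq:gauss}),
\begin{equation}\label{eq:main}
P(\Xa^T\Xb\le6nt)\le e^{6nt^2}\,\E e^{-t\Xa^T\Xb}
\le e^{6nt^2}\,\E e^{-17t^2\|\Xa\|^2/2}
=\frac{e^{6nt^2}}{(1+17t^2)^{n/2}}\le e^{-nt^2}.
\end{equation}
The last step uses $(1+17t^2)^{-1}\le1-14t^2\le e^{-14t^2}$, which holds because $t^2\le1/81<3/(14\cdot17)$.

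The edge can be missed only on the event in (\ref{eq:main}), and there are fewer than $p^2$ edges. With $C_5=C_1^2/162$, this gives
\begin{equation}\label{eq:union}
P(\cE\not\subseteq\ehg)\le p^2e^{-nt^2}=\exp(2C_3n^\xi-2C_5n^{1-2\kappa})\le C_4\exp(-C_5n^{1-2\kappa}),
\end{equation}
where $C_4=\sup_{m\ge1}\exp(2C_3m^\xi-C_5m^{1-2\kappa})$ is finite since $\xi<1-2\kappa$. Finally, $\cE\subseteq\ehg$ implies $\cE_a\subseteq\ehag$ for every $a$.
\end{proof}

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm2}}

\begin{proof}
Keep $t$ and $C_5$ as above. We may assume that $t\le1/9$, since this fails for only finitely many $n$ and those are covered by enlarging $C_4$.

Suppose that $a\ne b$ and $|\sigma_{ab}|\le3t$. The conditional mean of $\pm\Xa^T\Xb$ is then at most $3t\|\Xa\|^2$. For either sign, the steps of (\ref{eq:main}) give
$$P(\pm\Xa^T\Xb>6nt)\le e^{-6nt^2}\,\E e^{7t^2\|\Xa\|^2/2}=e^{-6nt^2}(1-7t^2)^{-n/2}\le e^{-nt^2},$$
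because $(1-7t^2)^{-1}\le1+10t^2\le e^{10t^2}$. So every selected pair has $|\sigma_{ab}|>3t$, outside an event of probability at most $p^2e^{-nt^2}$. This quantity was bounded in (\ref{eq:union}).

We count such pairs by the eigenvalue argument of \citet{fs10} and \citet{lsw14}. The matrix $\lambda_{\max}(\bSigma)\bSigma-\bSigma^2$ is positive semidefinite, so
$$\sum_b\sigma_{ab}^2=(\bSigma^2)_{aa}\le\lambda_{\max}(\bSigma)\le C_2n^\tau.$$
For each $a$, therefore, at most $C_2n^\tau/(3t)^2=9C_1^{-2}C_2n^{2\kappa+\tau}$ indices $b$ have $|\sigma_{ab}|>3t$.
\end{proof}

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm3}}

\begin{proof}
Fix an edge and assume, as before, that $\delta\le\sigma_{ab}\le1$. This time put
$$t=\frac{\delta-\gamma}{1+\delta^2},\qquad u=2t\delta-t^2(1-\delta^2).$$
Since $0<t<\delta\le1$, we have $0\le u\le2t\delta$. It follows that
$$\log(1+u)\ge u-u^2/2\ge2t\delta-t^2(1+\delta^2).$$
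Given $\Xa$, the variable $\Xa^T\Xb$ has mean at least $\delta\|\Xa\|^2$ and variance at most $(1-\delta^2)\|\Xa\|^2$. The steps of (\ref{eq:main}) now give
$$P(\Xa^T\Xb\le n\gamma)\le\frac{e^{nt\gamma}}{(1+u)^{n/2}}
\le e^{-nt(\delta-\gamma)+nt^2(1+\delta^2)/2}
=\exp\Big\{-\frac{n(\delta-\gamma)^2}{2(1+\delta^2)}\Big\}.$$
Summing over the edges proves (\ref{eq:sharp}).

Next take $\delta=C_1n^{-\kappa}$ and $\gamma=2\delta/3$. Since $\delta\to0$ and $\log p=o(n^{1-2\kappa})$, the right side of (\ref{eq:sharp}) is at most $\exp\{-(C_1^2/18-o(1))n^{1-2\kappa}\}$. Thus any $C_5\in(0,C_1^2/18)$ is admissible.

For the converse, let $n$ be large, and let $\bSigma$ be the identity except that $\sigma_{12}=\sigma_{21}=\delta$. Then $\cE=\{(1,2)\}$. Put $x=\sqrt n\,\delta$, which tends to infinity, and $Q=\|\bm X_1\|^2/n$. Given $\bm X_1$,
$$\bm X_1^T\bm X_2/\sqrt n\sim N\big(xQ,(1-\delta^2)Q\big).$$
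By Chebyshev's inequality, $|Q-1|\le n^{-1/4}$ with probability tending to one. On that event, the conditional density is $\exp\{-(1+o(1))x^2/18\}$, uniformly on the interval $[2x/3-1,\,2x/3]$. For large $n$, any value in this interval causes the edge to be missed. Hence
$$P(\cE\not\subseteq\ehg)\ge\exp\{-(C_1^2/18+o(1))n^{1-2\kappa}\},$$
which rules out every $C_5>C_1^2/18$.
\end{proof}

\bigskip
\noindent{\bf Remark on the False Positive Rate}

\medskip
\noindent Fix $f>0$, let $\Phi$ be the standard normal distribution function, and define $z$ by $1-\Phi(z)=f/\{p(p-1)\}$. Theorem~3 of \citet{lsw14} uses the threshold $z/\sqrt n$, aiming at $f$ false positives on average. Since $z^2\sim4C_3n^\xi$, this threshold is $o(n^{-\kappa})$. Lowering the threshold can only add pairs, so Theorem~\ref{thm1} applies to it after $C_4$ is enlarged.

Now take $\bSigma=\bm I$, $\kappa<1/4$ and $1/2<\xi<1-2\kappa$, which the hypotheses of that theorem allow. With $Q$ as above, conditioning on one column shows that the expected number of false positives is
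$$f\cdot\frac{\E\{1-\Phi(z/\sqrt Q)\}}{1-\Phi(z)}.$$
By the central limit theorem, $P(Q\ge1+n^{-1/2})$ has a positive limit. On this event, $z/\sqrt Q\le z-h$, where $h=z\{1-(1+n^{-1/2})^{-1/2}\}\sim z/(2\sqrt n)$. Shifting the variable of integration gives
$$1-\Phi(z-h)\ge e^{zh-h^2/2}\{1-\Phi(z)\}.$$
Here $zh-h^2/2\sim2C_3n^{\xi-1/2}\to\infty$, so the expected number of false positives tends to infinity.

\end{document}
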